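# Local Computation of Maximal Matchings: Greedy is Exactly Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a graph whose edges are properly coloured with $k$ colours, the partner of a node in the greedy maximal matching can be found by inspecting $2^{k-1}$ nodes, or by making $2^k-1$ probes of single edges. We prove that on sufficiently large graphs no algorithm for maximal matching can reduce either number, even by one. This holds for adaptive algorithms with unique identifiers, shared randomness, access to arbitrary nodes, and error probability $1/n$. For large $n$, such algorithms need $\min\{2^{k-1},\log n/(3\log\log n)\}$ node probes, or $\min\{2^k-1,\frac13\log n\}$ edge probes, in the worst case.

For deterministic algorithms that explore a connected region we prove more. Charge $\lambda^j$ for inspecting a node at distance $j$ from the query. For every $\lambda\ge1$, the optimal worst-case cost on sufficiently large graphs is exactly $(1+\lambda)^{k-1}$. Letting $\lambda\to\infty$ recovers the lower bound of $k-1$ communication rounds that Hirvonen and Suomela proved for anonymous networks, now with unique identifiers.

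## 1 Introduction

There are two natural ways to measure the locality of a graph algorithm: how far a node has to look in order to determine its output, and how much it has to look at. The first is the number of rounds of a distributed algorithm. The second is the number of probes of a local computation algorithm [1, 22], also studied under the name of volume [21].

Hirvonen and Suomela [16] determined the first quantity for maximal matching in anonymous, $k$-edge-coloured graphs: it is $k-1$, and the greedy algorithm attains it. Their theorem does not exclude an algorithm that follows a few well-chosen paths and inspects only about $k$ nodes, whereas the greedy algorithm may inspect $2^{k-1}$. We show that on large graphs the greedy algorithm is exactly optimal for the second quantity too, and that anonymity is not needed. For deterministic algorithms, both bounds are instances of one inequality.

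### 1.1 Related Work

The closest earlier result is that of [16]. For networks with unique identifiers, Balliu et al. [4] showed that maximal matching cannot be solved in $o(\Delta)+O(\log^*n)$ rounds, where $\Delta$ is the maximum degree. Brandt and Olivetti [8] determined the exact number of rounds for bipartite maximal matching. Lower bounds that are linear in $\Delta$ also hold in the supported model, where the input is a subgraph of a known graph [3]. All of these results bound distance.

For probes, Even et al. [10] gave a deterministic algorithm with complexity $\Delta^{O(\Delta^2)}\log^*n$. Its colouring step was improved by Fraigniaud et al. [13]. Ghaffari [14] gave a randomised algorithm with complexity $\operatorname{poly}(\Delta)\log n$.

The published probe lower bounds that we know of have a different scope.

- Reingold and Vardi [20] prove an exponential bound for one technique, the simulation of an online algorithm in random order.
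- Azarmehr et al. [2] prove a bound of $\Delta^{\Omega(\log\Delta/\log\log\Delta)}$ for non-adaptive algorithms.
- Feige et al. [11] prove a bound of $n^{1/2-o(1)}$ on graphs of unbounded degree.
- Behnezhad et al. [5] prove lower bounds for nearly maximum matchings.

Our proof borrows several ideas. Its outline comes from the determinacy method of Marks [17], adapted to distributed computing by Brandt et al. [6]: the two sides of an edge play a game, and their strategies are combined at a node. We replace the games with linear algebra, a step suggested by the correspondence between games and leading monomials in [12]. Bounding decision trees by polynomial degree is classical [19]. Section 4 builds on the use of random identifiers in [7, 15].

### 1.2 Greedy Maximal Matching

The input is a simple graph with node set $[n]=\{1,\dots,n\}$ and a proper edge colouring with colours $[k]$. The names of the nodes serve as unique identifiers. We consider two ways of accessing the graph.

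- An *edge probe* $(a,c)$ returns the neighbour of node $a$ along colour $c$, or $\bot$ if there is none.
- A *node probe* at $a$ returns the answers to all $k$ edge probes at $a$.

An algorithm is given $n$, $k$, and a query node $v$. It makes probes adaptively, and then outputs the colour of the matching edge at $v$, or $\bot$ if $v$ is unmatched. It keeps no state between queries, and the $n$ outputs must describe a maximal matching.

An algorithm is *connected* if it probes only at $v$ and at nodes returned by earlier probes. For $\lambda\ge1$, the *$\lambda$-cost* of a probe at $a$ is $\lambda^{\operatorname{dist}(v,a)}$. The $\lambda$-cost of a connected algorithm is the largest total cost of a query. Thus the $1$-cost is the number of probes.

The greedy algorithm scans the colours in increasing order and takes every edge whose endpoints are both free. It can be evaluated recursively, as in [18]. To find out how $v$ is matched by the colours $1,\dots,c$, try $i=1,\dots,c$ in turn. Return the first $i$ for which $v$ has a neighbour along colour $i$ that is not matched by the colours $1,\dots,i-1$.

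With node probes, the cost is at most $N_c$, where $N_1=1$ and $N_c=N_{c-1}+\lambda N_{c-1}$. With edge probes it is at most $N'_c$, where $N'_0=0$ and $N'_c=N'_{c-1}+1+\lambda N'_{c-1}$. Solving the recurrences gives the upper bounds.

**Lemma 1.** *The greedy algorithm has $\lambda$-cost at most $(1+\lambda)^{k-1}$ with node probes, and at most $((1+\lambda)^k-1)/\lambda$ with edge probes.*

Our first theorem matches these bounds for all $k$ and $\lambda$.

**Theorem 2.** *Let $k\ge1$ and $\lambda\ge1$, and let $n$ be sufficiently large in terms of $k$ and $\lambda$. Every deterministic connected algorithm for maximal matching in $k$-edge-coloured $n$-node graphs has $\lambda$-cost at least $(1+\lambda)^{k-1}$ with node probes, and at least $((1+\lambda)^k-1)/\lambda$ with edge probes.*

For $\lambda=1$ we can remove both restrictions on the algorithm. A *randomised* algorithm has a random string that is shared by all queries. For every input, its outputs must describe a maximal matching with probability at least $1-1/n$. Logarithms are to base $2$.

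**Theorem 3.** *There is an absolute constant $n_0$ such that the following holds for all $n\ge n_0$ and $k\ge1$. Every randomised algorithm for maximal matching in bipartite $k$-edge-coloured $n$-node graphs, connected or not, makes in the worst case at least*
$$
\min\Bigl\{2^{k-1},\frac{\log n}{3\log\log n}\Bigr\}\ \text{node probes,}
\qquad\text{or}\qquad
\min\Bigl\{2^k-1,\frac{\log n}{3}\Bigr\}\ \text{edge probes,}
$$
*according to the type of probe that it uses.*

We prove Theorem 2 in Section 3 and Theorem 3 in Section 4. Some dependence on $n$ is necessary, as Ghaffari's algorithm makes $\operatorname{poly}(k)\log n$ probes. Hence the value of $\log n$ beyond which greedy is optimal among randomised algorithms is $2^k$, up to a factor polynomial in $k$.

### 1.3 Special Cases

For large $\lambda$, the cost is governed by the most distant probe. This extends the main theorem of [16] to the setting that was left open there.

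**Corollary 4.** *If $n$ is sufficiently large in terms of $k$, every deterministic distributed algorithm for maximal matching in $k$-edge-coloured $n$-node graphs needs $k-1$ rounds, even with unique identifiers from $[n]$.*

An algorithm for uncoloured graphs can be run on coloured graphs. Theorem 3 therefore has the following consequence, in which a probe returns a whole adjacency list and a query asks for the partner of a node.

**Corollary 5.** *For $n\ge n_0$, every randomised algorithm for maximal matching in $n$-node graphs of maximum degree $\Delta$ needs $\min\{2^{\Delta-1},\log n/(3\log\log n)\}$ probes in the worst case.*

If a deterministic connected algorithm cannot rely on short identifiers, the bound extends up to a linear number of probes.

**Corollary 6.** *Consider a deterministic connected algorithm that finds a maximal matching in all $k$-edge-coloured $n$-node forests, with arbitrary distinct positive integers as identifiers. It needs at least $\min\{2^k-1,\,n/2-2\}$ edge probes.*

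### 1.4 Future Work

We do not know whether a bound like that of Corollary 6 holds when the identifiers come from $[n]$. In particular, our results do not rule out a deterministic algorithm with $\operatorname{poly}(k,\log n)$ probes.

The base of the exponential for uncoloured graphs is also open. The algorithm of [13], applied to the line graph, gives a $(2\Delta-1)$-edge colouring with $\Delta^{O(\sqrt\Delta\log^{5/2}\Delta)}\log^*n$ probes. Lemma 1 then gives a maximal matching with $4^{\Delta+o(\Delta)}\log^*n$ probes. By Corollary 5, the best base lies between $2$ and $4$.

## 2 Preliminaries

We will fix a graph of large girth and regard the outputs of an algorithm as functions of the set of edges that are present.

### 2.1 Matching Rules

Let $H=(V,E)$ be a finite simple graph. For $x\in\{0,1\}^E$, let $H_x$ be the spanning subgraph with the edges $\{e:x_e=1\}$. A *matching rule* chooses a maximal matching $M(x)$ of $H_x$ for every $x$. Define
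$$
f_e(x)=\mathbf 1[e\in M(x)],\qquad u_v=1-\sum_{e\ni v}f_e .
$$
Thus $u_v$ indicates that $v$ is unmatched.

Let $B_R(v)$ be the set of edges that have an endpoint within distance $R$ of $v$ in $H$. A rule has *radius* $R$ if, for every $v$, the functions $f_e$ with $e\ni v$ depend only on the edges in $B_R(v)$.

We always assume that $H$ has girth greater than $2R+4$. Then $B_{R+1}(v)$ is a tree, and each of its edges has a *near endpoint*, the one closer to $v$.

For every $k$ there are finite $k$-regular graphs of arbitrarily large girth [9]. By taking bipartite double covers and applying Kőnig's theorem, we can assume that they are bipartite and $k$-edge-coloured.

### 2.2 Costs and Degrees

Fix $\lambda\ge1$ and one of the two types of probe. The *cost* $c_v(U)$ of a set $U\subseteq B_{R+1}(v)$ is the sum of $\lambda^{\operatorname{dist}(v,z)}$ over the near endpoints $z$ of the edges of $U$. For node probes, each such node is counted once. For edge probes, it is counted once for each edge of $U$ whose near endpoint it is. In both cases:

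- (a) $c_v$ is monotone and subadditive;
- (b) $c_v$ is additive on sets that have no near endpoint in common;
- (c) $c_v(\emptyset)=0$, and $c_v(U)\ge1$ if $U\ne\emptyset$.

Let $\chi_e=2x_e-1$ and $\chi_U=\prod_{e\in U}\chi_e$. The functions $\chi_U$ form an orthonormal basis for the inner product $\langle g,h\rangle=\mathbb E[gh]$, where $x$ is uniform. If $g\neq0$ is a real function of the edges in $B_{R+1}(v)$, we define
$$
\deg_v(g)=\max\{c_v(U):\langle g,\chi_U\rangle\ne0\}.
$$

**Lemma 7.** *Let $H$ have girth greater than $2q+4$. Assume that a deterministic connected algorithm finds a maximal matching in every $H_x$, with at most $q$ probes and $\lambda$-cost at most $C$. Then it defines a matching rule of radius $q$ with $\deg_v(u_v)\le C$ for all $v$.*

*Proof.* All probes are made within distance $q$ of $v$, which gives the radius. The function $u_v$ is the sum of the indicators of the executions that end with $\bot$. Each indicator depends only on the set $U$ of edges read in that execution, so by monotonicity it suffices to show that $c_v(U)\le C$.

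For edge probes, each edge of $U$ is read by a probe at one of its endpoints, and this probe costs at least as much as the edge. For node probes, a node other than $v$ can be probed only after its parent in the tree. Hence the near endpoint of every edge of $U$ has been probed. ∎

## 3 Lower Bound

All of our lower bounds are derived from the following inequalities. They place no restriction on how the rule depends on $H$.

**Theorem 8.** *Let $H=(V,E)$ have girth greater than $2R+4$ and no isolated nodes, and let $\lambda\ge1$. Every matching rule of radius $R$ on $H$ satisfies*
$$
\prod_{v\in V}\deg_v(u_v)\ge(1+\lambda)^{2|E|-|V|}\qquad\text{for node probes,}
$$
$$
\prod_{v\in V}\bigl(1+\lambda\deg_v(u_v)\bigr)\ge(1+\lambda)^{2|E|}\qquad\text{for edge probes.}
$$

*Proof of Theorem 2.* Let $C$ be the claimed bound, and assume that an algorithm has cost less than $C$. Then it makes at most $q=\lceil C\rceil$ probes. Choose a $k$-regular, $k$-edge-coloured graph $H$ of girth greater than $2q+4$, and fix its identifiers. Run the algorithm on the graphs $H_x$, padded to $n$ nodes with isolated nodes. Since $2|E|=k|V|$, Theorem 8 gives a node with $\deg_v(u_v)\ge C$. This contradicts Lemma 7. ∎

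*Proof of Corollary 4.* Choose $H$ as above, with girth greater than $2k$. An algorithm with $t\le k-2$ rounds defines a rule of radius $t$. For node probes we then have $\deg_v(u_v)\le|V|\lambda^t$ for all $v$ and $\lambda$. This contradicts Theorem 8 when $\lambda>|V|$. ∎

### 3.1 Overview of the Proof

First consider edge probes with $\lambda=1$, and a greedy algorithm that processes the edges of $H$ in some fixed order. Let $a_v-1$ be the worst-case number of probes with which the recursion decides whether $v$ is still free. Processing an edge $\{v,w\}$ replaces both $a_v$ and $a_w$ with $a_v+a_w$. With $\rho=a_w/a_v$, the two numbers grow by the factors $1+\rho$ and $1+1/\rho$. Their product therefore grows by a factor of at least $4$.

A general rule comes with neither ratios nor an order, and we have to construct both. Sections 3.2 and 3.3 give the definitions. In Section 3.4 we use duality to assign reciprocal ratios to the two ends of each edge. In Sections 3.5 and 3.6 we find an order for the edges at each node. Section 3.7 then repeats the above calculation.

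For the rest of Section 3, fix $H$, the rule, $\lambda$, the type of probe, and an arbitrary linear order on $E$.

### 3.2 Ratios

We define a *ratio* $r(\tau,\sigma)>0$ for all $\tau,\sigma\ge0$, and a *growth factor* $\Phi(\rho)$ for all $\rho>0$. For edge probes, let
$$
r(\tau,\sigma)=\frac{1+\lambda\tau}{1+\lambda\sigma},\qquad\Phi(\rho)=1+\lambda\rho.
$$
For node probes, let
$$
r(\tau,\sigma)=\begin{cases}
\tau/\sigma&\text{if }\tau,\sigma\ge1,\\
2+\lambda&\text{if }\sigma<1\le\tau,\\
1/(2+\lambda)&\text{if }\tau<1\le\sigma,\\
1&\text{if }\tau,\sigma<1,
\end{cases}
\qquad
\Phi(\rho)=\begin{cases}
1+\lambda\rho&\text{if }\rho>1/(2+\lambda),\\
1&\text{otherwise.}
\end{cases}
$$

**Lemma 9.** *In both cases, $r(\tau,\sigma)\,r(\sigma,\tau)=1$ and $\Phi(\rho)\,\Phi(1/\rho)\ge(1+\lambda)^2$. For node probes, $r(\tau,\sigma)\ge\rho$ implies*

- (a) *$\Phi(\rho)\le(1+\lambda)(1+\lambda\tau)$;*
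- (b) *$\Phi(\rho)\le1+\lambda\tau/\sigma$, provided that $\sigma\ge1$.*

*Proof.* The first identity is immediate. For the second claim, assume $\rho\ge1$. We have $(1+\lambda\rho)(1+\lambda/\rho)\ge(1+\lambda)^2$, since $\rho+1/\rho\ge2$. The only remaining case is that of node probes with $\rho\ge2+\lambda$. There $\Phi(1/\rho)=1$ and $\Phi(\rho)\ge1+\lambda(2+\lambda)=(1+\lambda)^2$.

For (a), note that $r(\tau,\sigma)\le1+(1+\lambda)\tau$ in all four cases, and $\Phi(\rho)\le1+\lambda\rho$. For (b), either $\tau\ge1$ and $\rho\le\tau/\sigma$, or $\tau<1$ and $\Phi(\rho)=1$. ∎

### 3.3 Strategies and Pieces

Fix an edge $e=\{v,w\}$. The tree $B_R(v)\cup B_R(w)$ consists of $e$, a set $P$ of edges on the side of $v$, and a set $Q$ of edges on the side of $w$. Let $\mathcal A$ be the space of real functions on $\{0,1\}^{P\cup Q}$.

Let $\bar f,\bar u_v,\bar u_w\in\mathcal A$ be obtained from $f_e,u_v,u_w$ by setting $x_e=1$. These functions take values in $\{0,1\}$. As $M(x)$ is a maximal matching,
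$$
\bar f\,\bar u_v=\bar f\,\bar u_w=\bar u_v\,\bar u_w=0.\tag{1}
$$

The *height* of a set $U\subseteq P\cup Q$ is
$$
c_w(U\cap Q)-c_v(U\cap P).
$$
Let $\mathcal A_{\ge t}$ be the span of the functions $\chi_U$ with $U$ of height at least $t$. We define $\mathcal A_{>t}$ and $\mathcal A_{\le t}$ similarly; these two spaces are orthogonal complements.

A non-empty set $U$ is *$w$-heavy* if its height is positive, or if its height is zero and its largest edge is in $Q$. All other non-empty sets are *$v$-heavy*. Let $\mathcal W$ be the span of the functions $\chi_U$ with $U$ $w$-heavy.

- A *strategy of $w$* on $e$ is a function $h\in1+\mathcal W$ with $\bar u_vh=0$.
- For $\tau,\sigma\ge0$, a *$(\tau,\sigma)$-piece of $w$* is a function $b\in\mathcal A_{\ge\tau}$ with $\bar fb\in\mathcal A_{\ge-\sigma}$. Its *ratio* is $r(\tau,\sigma)$. We regard the pair $(\tau,\sigma)$ as part of the piece.
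- A strategy $h$ is a *$\rho$-strategy* if $\bar fh=\sum_{b\in\mathcal B}\bar fb$ for a finite family $\mathcal B$ of pieces, each of ratio at least $\rho$.

Strategies and pieces of $v$ are defined by exchanging $v$ with $w$ and $P$ with $Q$. This negates all heights.

Informally, a strategy of $w$ is a signed distribution of $x_Q$, depending on $x_P$, that forces $v$ to be matched. The numbers $\tau$ and $\sigma$ play the roles of $a_w-1$ and $a_v-1$ in Section 3.1.

We will need two facts.

- (a) *Node $w$ has a strategy.* The function $\prod_{a\in Q}(1-\chi_a)$ belongs to $1+\mathcal W$. It vanishes unless $x_Q=0$. In that case $e$ is the only edge at $w$, so $v$ is matched.
- (b) *Every strategy $h$ of $w$ has $\bar fh\ne0$.* Every $w$-heavy set meets $Q$, so the average of $h$ over $x_Q$ is $1$ for each $x_P$. Hence $h$ is non-zero at some point with $x_P=0$. At this point $v$ is matched, and $e$ is its only edge.

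### 3.4 Duality at an Edge

**Lemma 10.** *For every edge $e=\{v,w\}$ there is a $\rho>0$ such that $w$ has a $\rho$-strategy and $v$ has a $(1/\rho)$-strategy on $e$.*

*Proof.* Let $\mathcal M=\bar f\mathcal A$. Its orthogonal complement is $(1-\bar f)\mathcal A$. As $t$ varies, the spaces $\bar f\mathcal A_{\ge t}$ and $\mathcal M\cap\mathcal A_{\ge t}$ form two finite chains of subspaces of $\mathcal M$.

We use the standard fact that, given two chains of subspaces of a finite-dimensional space, there is a basis such that each member of either chain is spanned by a subset of the basis. Thus $\mathcal M$ has a basis $(\varphi_j)$, with real numbers $\tau_j$ and $\sigma_j$, such that for all $t$,
$$
\bar f\mathcal A_{\ge t}=\operatorname{span}\{\varphi_j:\tau_j\ge t\},\qquad
\mathcal M\cap\mathcal A_{\ge t}=\operatorname{span}\{\varphi_j:-\sigma_j\ge t\}.\tag{2}
$$
The same identities then hold with strict inequalities.

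Let $(\psi_j)$ be the dual basis of $\mathcal M$. By (2), $\psi_j$ is orthogonal to $\bar f\mathcal A_{>\tau_j}$. As $\psi_j=\bar f\psi_j$, it is orthogonal to $\mathcal A_{>\tau_j}$. It is also orthogonal to $\mathcal M\cap\mathcal A_{>-\sigma_j}$, and therefore lies in $(1-\bar f)\mathcal A+\mathcal A_{\le-\sigma_j}$. Multiplying the last relation by $\bar f$, we conclude that
$$
\psi_j\in\mathcal A_{\le\tau_j},\qquad\psi_j\in\bar f\mathcal A_{\le-\sigma_j}.\tag{3}
$$

Write $t^+=\max\{t,0\}$ and $r_j=r(\tau_j^+,\sigma_j^+)$. The two bases decompose strategies into pieces as follows.

- (i) Let $h$ be a strategy of $w$. Then $h\in\mathcal A_{\ge0}$, so the expansion of $\bar fh$ contains only vectors $\varphi_j$ with $\tau_j\ge0$. By (2), each of them equals $\bar fb$ for a $(\tau_j,\sigma_j^+)$-piece $b$ of $w$. This piece has ratio $r_j$.
- (ii) Let $h'$ be a strategy of $v$. The coefficient of $\psi_j$ in $\bar fh'$ is $\langle h',\varphi_j\rangle$. It vanishes if $\sigma_j<0$, because then $\varphi_j\in\mathcal A_{>0}$, while $h'\in\mathcal A_{\le0}$. By (3), each remaining $\psi_j$ equals $\bar fb$ for a $(\sigma_j,\tau_j^+)$-piece $b$ of $v$. This piece has ratio $1/r_j$.

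For each strategy $h$ of $w$, consider the smallest $r_j$ such that $\varphi_j$ occurs in $\bar fh$. Let $\rho$ be the maximum of this value over all strategies of $w$. It exists by facts (a) and (b) of Section 3.3, as there are finitely many $r_j$. By (i), node $w$ has a $\rho$-strategy.

Now define
$$
\Lambda=\operatorname{span}\{\varphi_j:r_j>\rho\},\qquad
\mathcal N=\{h\in\mathcal A:\bar u_vh=0,\ \bar fh\in\Lambda\}.
$$
By the choice of $\rho$, the space $\mathcal N$ contains no strategy of $w$. Equivalently, $1\notin\mathcal N+\mathcal W$. Hence there is a function $h'$ that is orthogonal to $\mathcal N+\mathcal W$ and satisfies $\langle h',1\rangle=1$. In particular, $h'-1$ is a combination of functions $\chi_U$ with $U$ $v$-heavy.

By (1), $\mathcal N$ contains $\bar u_w\mathcal A$. Therefore $\bar u_wh'=0$, and $h'$ is a strategy of $v$. Again by (1), $\mathcal N$ contains $\Lambda$. Therefore $\bar fh'$ contains only vectors $\psi_j$ with $r_j\le\rho$. By (ii), $h'$ is a $(1/\rho)$-strategy. ∎

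### 3.5 Products at a Node

Fix a node $v$ with the edges $e_i=\{v,w_i\}$, $i\in[d]$. Let $P_i$, $Q_i$, $\mathcal A^i$, and $\bar f_i$ be the objects of Section 3.3 for $e_i$, with $w=w_i$. For $S\subseteq[d]$, write $e_S=\{e_i:i\in S\}$.

The sets $e_{[d]},Q_1,\dots,Q_d$ partition $B_{R+1}(v)$, and no two of them have a near endpoint in common. For $U\subseteq Q_i$ we have $c_v(U)=\lambda c_{w_i}(U)$. We regard the elements of each $\mathcal A^i$ as functions of the edges in $B_{R+1}(v)$.

**Lemma 11.** *Let $g_i\in\mathcal A^i_{\ge t_i}$ for each $i\in[d]$, let $S\subseteq[d]$, and let $g$ be a function of the edges in $B_{R+1}(v)$. If $\mathbb E\bigl[g\,\chi_{e_S}\prod_ig_i\bigr]\ne0$, then*
$$
c_v(e_S)+\sum_{i=1}^d\max\{t_i,\lambda t_i\}\le\deg_v(g).
$$

*Proof.* There are terms $\chi_{U_0}$ of $g$ and $\chi_{U_i}$ of $g_i$ such that every edge belongs to an even number of the sets $e_S,U_0,U_1,\dots,U_d$. The sets $e_S,U_1\cap Q_1,\dots,U_d\cap Q_d$ are disjoint. Hence their union is contained in $U_0\cup\bigcup_i(U_i\cap P_i)$. Taking costs,
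$$
c_v(e_S)+\sum_i\lambda c_{w_i}(U_i\cap Q_i)\le\deg_v(g)+\sum_ic_v(U_i\cap P_i).
$$
Finally, if $\alpha,\beta\ge0$ and $\alpha-\beta\ge t$, then $\lambda\alpha-\beta\ge\max\{t,\lambda t\}$, because $\lambda\ge1$. ∎

**Lemma 12.** *If $h_i$ is a strategy of $w_i$ on $e_i$ for each $i\in[d]$, then $\mathbb E\bigl[\prod_ih_i\bigr]=1$.*

*Proof.* The constant terms contribute $1$. Any other contribution comes from sets $U_i$, each empty or $w_i$-heavy and not all empty, with $\prod_i\chi_{U_i}=1$. Their heights are non-negative, so Lemma 11 with $g=1$ shows that all of them are zero.

The largest edge of $\bigcup_iU_i$ belongs to at least two of the sets, say $U_i$ and $U_j$. By the definition of heavy sets, it lies in both $Q_i$ and $Q_j$. This is impossible. ∎

### 3.6 Chains

Assume that each $w_i$ has a $\rho_i$-strategy $h_i$ on $e_i$, with the family of pieces $\mathcal B_i$. A *selection on $S\subseteq[d]$* is a tuple $\mathbf b=(b_i)_{i\in S}$ with $b_i\in\mathcal B_i$. Given a selection, let $(\tau_i,\sigma_i)$ denote the parameters of $b_i$, and define
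$$
T(C)=c_v(e_C)+\lambda\sum_{i\in C}\tau_i\qquad\text{for }C\subseteq S.
$$

We say that $i$ *dominates* $C$ if $\sigma_i\ge T(C)$. A set $C$ is a *chain* if it can be ordered so that each element dominates the set of its predecessors. Whether $C$ is a chain depends only on the pieces selected on $C$. As $T$ is monotone, every subset of a chain is a chain.

**Lemma 13.** *There is a selection on $[d]$ for which $[d]$ is a chain and $T([d])\le\deg_v(u_v)$.*

*Proof.* Write $u=u_v$ and $f_i=f_{e_i}=x_{e_i}\bar f_i$. Define
$$
\hat b=2\chi_{e_i}b\quad\text{for }b\in\mathcal B_i,\qquad
K_i=(1+\chi_{e_i})h_i-\sum_{b\in\mathcal B_i}\hat b.
$$
Since $1+\chi_{e_i}=2x_{e_i}$, the definition of a $\rho_i$-strategy gives the following:

- (a) $f_i\hat b=(1+\chi_{e_i})\bar f_ib$ for $b\in\mathcal B_i$;
- (b) $f_iK_i=0$;
- (c) $uK_i=-\sum_{b\in\mathcal B_i}u\hat b$;
- (d) $K_i=h_i+\chi_{e_i}g_i$ for some $g_i\in\mathcal A^i_{\ge0}$.

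For a selection $\mathbf b$ on $S$, define the signed weight
$$
\nu_S(\mathbf b)=(-1)^{|S|}\,\mathbb E\Bigl[u\prod_{i\in S}\hat b_i\prod_{i\notin S}K_i\Bigr].
$$
By (c), summing $\nu_S$ over the choice of $b_i$ gives $\nu_{S\setminus\{i\}}$. Hence $\nu_C$ is the marginal of $\nu_S$ whenever $C\subseteq S$.

*The total weight is $1$.* By (b) and $u=1-\sum_if_i$, we have $\nu_\emptyset=\mathbb E[\prod_iK_i]$. Expand the product by (d). Each term that contains a factor $\chi_{e_i}g_i$ has expectation zero, by Lemma 11 with $g=1$. The remaining term has expectation $1$, by Lemma 12.

*If $S\ne\emptyset$ and $\nu_S(\mathbf b)\ne0$, then some $i\in S$ dominates $S\setminus\{i\}$.* By (b), we can replace $u$ with $1-\sum_{i\in S}f_i$ in the definition of $\nu_S$. The term $1$ contributes nothing, again by (d) and Lemma 11. By (a), there is therefore an $i\in S$ with
$$
\mathbb E\Bigl[(1+\chi_{e_i})\,\bar f_ib_i\prod_{l\in S\setminus\{i\}}\chi_{e_l}b_l\prod_{l\notin S}K_l\Bigr]\ne0.
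$$
Expand $1+\chi_{e_i}$ and each $K_l$, and choose a term with non-zero expectation. It has the form considered in Lemma 11, with $g=1$ and with an index set that contains $S\setminus\{i\}$. We can take $t_i=-\sigma_i$, $t_l=\tau_l$ for $l\in S\setminus\{i\}$, and $t_l=0$ for $l\notin S$. The lemma gives $T(S\setminus\{i\})-\sigma_i\le0$, as claimed.

*The chains have total weight $1$.* Let $W(C)$ be the sum of $\nu_C(\mathbf b)$ over the selections $\mathbf b$ on $C$ for which $C$ is a chain. We have $W(\emptyset)=1$.

Let $S\ne\emptyset$, let $\nu_S(\mathbf b)\ne0$, and let $i\in S$ dominate $S\setminus\{i\}$. A set $C\subseteq S\setminus\{i\}$ is a chain if and only if $C\cup\{i\}$ is a chain, since $i$ can be placed last. Hence
$$
\sum_{C\subseteq S}(-1)^{|C|}\,\mathbf 1[C\text{ is a chain}]=0.
$$
Multiply by $\nu_S(\mathbf b)$, sum over $\mathbf b$, and take marginals. We obtain $\sum_{C\subseteq S}(-1)^{|C|}W(C)=0$ for every non-empty $S$. By induction on $|S|$, it follows that $W(S)=1$ for all $S$.

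In particular, there is a selection $\mathbf b$ for which $[d]$ is a chain and $\nu_{[d]}(\mathbf b)\ne0$. Lemma 11 with $g=u$ and $S=[d]$ gives $T([d])\le\deg_v(u)$. ∎

### 3.7 Proof of Theorem 8

Apply Lemma 10 to every edge. At a node $v$, this gives a $\rho_i$-strategy of each neighbour $w_i$. Choose a selection as in Lemma 13, and number the edges in the order of the chain. For all $j\in[d]$ we then have
$$
\sigma_j\ge T([j-1]),\qquad r(\tau_j,\sigma_j)\ge\rho_j.
$$

For edge probes, let $a_j=1+\lambda T([j])$. Then $a_0=1$, and
$$
a_j-a_{j-1}=\lambda(1+\lambda\tau_j)\ge\lambda\rho_j(1+\lambda\sigma_j)\ge\lambda\rho_ja_{j-1}.
$$
Therefore
$$
1+\lambda\deg_v(u_v)\ge a_d\ge\prod_{j=1}^d\Phi(\rho_j).\tag{4}
$$

For node probes, let $a_j=T([j])=1+\lambda(\tau_1+\dots+\tau_j)$ for $j\ge1$. Lemma 9(a) gives $a_1\ge\Phi(\rho_1)/(1+\lambda)$. For $j\ge2$ we have $\sigma_j\ge a_{j-1}\ge1$, so Lemma 9(b) gives
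$$
a_j/a_{j-1}=1+\lambda\tau_j/a_{j-1}\ge1+\lambda\tau_j/\sigma_j\ge\Phi(\rho_j).
$$
Therefore
$$
\deg_v(u_v)\ge a_d\ge\frac1{1+\lambda}\prod_{j=1}^d\Phi(\rho_j).\tag{5}
$$

Multiply (4), or (5), over all nodes $v$. Each edge contributes $\Phi(\rho)$ at one end and $\Phi(1/\rho)$ at the other. By Lemma 9, the product of these two factors is at least $(1+\lambda)^2$. This proves Theorem 8. ∎

## 4 Randomised Algorithms

We now prove Theorem 3. Let $\lambda=1$, and assume that a randomised algorithm $A$ makes at most $q$ probes, where the integer $q$ is smaller than the claimed bound.

By restricting the inputs to fewer colours, we can assume that $k$ is the smallest positive integer with $q<2^{k-1}$ (node probes) or $q<2^k-1$ (edge probes). Then $k\le\log(q+1)+2$. We can also assume that $A$ stops within $q$ probes, with an output in $[k]\cup\{\bot\}$, whatever answers it receives.

We regard a node probe as $k$ consecutive edge probes. Thus $A$ makes at most $p$ edge probes, where $p=kq$ or $p=q$. Let $\ell=2p+3$. For large $n$, in both cases,
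$$
\ell\le\tfrac23\log n+3.\tag{6}
$$

### 4.1 Simulations and Tests

Fix a $k$-regular, $k$-edge-coloured graph $H=(V,E)$ of girth greater than $2q+4$. It may have many more than $n$ nodes. Let $s$ be a random string for $A$, let $\iota\colon V\to[n]$ be a labelling that need not be injective, and let $x\in\{0,1\}^E$.

The *simulation at $v$* runs $A$ with the string $s$ on the query $\iota(v)$. Initially only $v$ is *discovered*. An edge probe $(a,c)$ is answered as follows.

- (i) If no discovered node has label $a$, the answer is $\bot$. We call such a probe *blind*.
- (ii) Otherwise let $z$ be the earliest discovered node with label $a$, and read the bit of the edge $\{z,z'\}$ of colour $c$. If it is $0$, the answer is $\bot$. If it is $1$, the answer is $\iota(z')$, and $z'$ is discovered.

For fixed $s$ and $\iota$, the simulation is a deterministic connected algorithm on the graphs $H_x$. It makes at most $q$ probes of the same type as $A$.

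The *test* of an edge $e=\{v,w\}$ reads $x_e$, runs separate simulations at $v$ and $w$, and reads the bits of the edges named by the two outputs. It *fails* if one of the following holds:

- (a) an output names an absent edge;
- (b) $x_e=1$ and exactly one output names $e$;
- (c) $x_e=1$ and both outputs are $\bot$.

A test reads at most $\ell$ bits and at most $\ell$ labels. The edges that it reads form a subtree of $B_{q+1}(v)$ containing $e$. Given $s$ and $\iota$, we say that $e$ is *bad* if its test fails for some $x$.

**Lemma 14.** *For all $s$ and $\iota$, the fraction $\gamma$ of bad edges is at least $1/(k(q+2))$.*

*Proof.* Assume otherwise. Delete the bad edges of $H$, and then the isolated nodes. The remaining graph has average degree at least $k(1-\gamma)$. Set the bits of the deleted edges to $0$. No test of a remaining edge ever fails, so the simulations define a matching rule on the remaining graph.

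Apply Lemma 7 and Theorem 8, and use $2^{-k\gamma}\ge1-k\gamma$. For node probes we obtain
$$
q\ge2^{k(1-\gamma)-1}\ge(q+1)(1-k\gamma)>q.
$$
For edge probes we obtain
$$
q+1\ge2^{k(1-\gamma)}\ge(q+2)(1-k\gamma)>q+1.
$$
Both are contradictions. ∎

### 4.2 Failure Probability

**Lemma 15.** *Choose $s$ at random, and choose all labels and bits independently and uniformly. For large $n$, the test of any fixed edge fails with probability at most $(4\ell^2+4)/n$.*

*Proof.* Call a run of the test *clean* if the nodes discovered in the two simulations have distinct labels, and no blind probe names one of these labels.

*Runs that are not clean.* Fix $s$ and $x$. Perform the two simulations one after the other, and draw each label when its node is first discovered. With probability at least $1-2\ell^2/n$, no new label equals an earlier label or an identifier probed earlier. In that case the labels are distinct, and no blind probe of the first simulation names any of them. Applying this to both orders of the simulations, we see that the run is clean with probability at least $1-4\ell^2/n$.

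*Clean runs.* We compare these with executions on a random input $G$ that is independent of $s$. Let $m=3\ell^2$, and construct a graph $H_0$ on $\{0,1\}\times\mathbb Z_k\times[m]$ as follows. For each $i\in\mathbb Z_k$ and $c\in[k]$, join $\{0\}\times\{i\}\times[m]$ to $\{1\}\times\{i+c\}\times[m]$ by an independent uniformly random perfect matching of colour $c$. The graph $H_0$ is simple, bipartite, $k$-regular, and properly coloured.

To obtain $G$, keep each edge of $H_0$ independently with probability $1/2$, and name the nodes by a uniformly random injection $\mu$ into $[n]$. The unused identifiers are isolated nodes.

Let $\pi$ be the colour-preserving map from the tree $B_{q+1}(v)$ to $H_0$ that sends $v$ to a fixed node. Fix $s$. The test is then a decision tree on the labels and bits. Consider a leaf $L$ that is clean and fails. If it reads $\alpha$ labels and $\beta$ bits, it is reached with probability $n^{-\alpha}2^{-\beta}$. Let $\mathcal E_L$ be the event that

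- (a) $\pi$ is injective on the subtree read at $L$;
- (b) the images of its edges are kept or deleted as recorded at $L$;
- (c) $\mu(\pi(z))$ is the label recorded at $L$, for each discovered node $z$;
- (d) no blind probe at $L$ names an identifier in the image of $\mu$.

To bound the probability of (a), expose the edges of the subtree outwards from $v$. As long as the map is injective, the image of the next node is uniform among at least $m-\ell$ nodes, of which at most $\ell$ are already used. Hence (a) fails with probability at most $\ell^2/(m-\ell)\le1/2$.

Given (a), condition (b) has probability $2^{-\beta}$. Condition (c) has probability at least $n^{-\alpha}$, since the recorded labels are distinct. The blind probes avoid these labels, so given (a)–(c), condition (d) fails with probability at most $2km\ell/(n-\ell)$. This is at most $1/2$ for large $n$. In total,
$$
\Pr[\mathcal E_L]\ge\tfrac14\,n^{-\alpha}2^{-\beta}.
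$$

On $\mathcal E_L$, the test reaches $L$ when it is run with the labels and bits pulled back along $\pi$. Hence the events $\mathcal E_L$ are disjoint. Moreover, on $\mathcal E_L$ the executions of $A$ in $G$ on the queries $\mu(\pi(v))$ and $\mu(\pi(w))$ coincide with the two simulations. As the test fails, $A$ errs on $G$.

Sum over $L$ and average over $s$. The probability of a clean failing run is at most four times the probability that $A$ errs on $G$, and hence at most $4/n$. ∎

### 4.3 Completing the Proofs

*Proof of Theorem 3.* If an edge is bad for $s$ and $\iota$, its test fails for at least a $2^{-\ell}$ fraction of all $x$, because it reads at most $\ell$ bits. By Lemma 15 and (6), the expected fraction of bad edges is at most
$$
2^\ell(4\ell^2+4)/n=O(n^{-1/3}\log^2n).
$$
By Lemma 14, it is at least $1/(k(q+2))=\Omega(1/\log^2n)$. The implied constants are absolute, so we have a contradiction for all sufficiently large $n$. ∎

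*Proof of Corollary 6.* Assume that the algorithm makes at most $q<\min\{2^k-1,n/2-2\}$ edge probes. Define the simulations as in Section 4.1, using an injective labelling of $H$ by positive integers. The proof of Lemma 14 applies unchanged, so some test fails for some $x$.

This test reads a tree with at most $2q+4<n$ nodes. Keep the nodes of this tree and those of its edges that are present. Add isolated nodes with new identifiers to obtain a forest with $n$ nodes. The algorithm is connected, so its two executions in this forest coincide with the simulations. Hence it does not find a maximal matching in the forest. ∎
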